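# Sum-of-Squares Isoperimetric Profiles and Their Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isoperimetric profile of a shape records the least perimeter of an inscribed region of each volume. Its total variation relaxation is a convex problem, but it recovers only the convex envelope of the profile. DeFord, Lavenant, Schutzman, and Solomon asked whether a Lasserre-type hierarchy of convex problems can close this gap. We construct such a hierarchy and prove that it converges to the true profile, uniformly over all shapes and volumes in $\mathbb R^n$. We also determine the exponent of convergence in every dimension. Up to logarithmic factors, the worst relative error at level $k$ is $k^{-2/3}$ in the plane and $k^{-1/(n-1)}$ for $n\ge3$. In particular, no fixed level is exact, but the level needed for a given accuracy depends neither on the regularity of the shape nor on the resolution at which it is discretized.

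## 1. Introduction and Motivation.

For a compact set $\Omega\subset\mathbb R^n$, the *isoperimetric profile* is

$$I_\Omega(t):=\min\{P(\Sigma):\Sigma\subseteq\Omega,\ |\Sigma|=t\}.$$

Here $|\Sigma|$ is volume and $P(\Sigma)=\mathrm{TV}[\mathbb 1_\Sigma]$ is the full perimeter, including any part on $\partial\Omega$. DeFord, Lavenant, Schutzman, and Solomon [9] proposed this function as a multiscale measure of the compactness of shapes such as voting districts. Because the minimization is nonconvex, they replaced $\mathbb 1_\Sigma$ by a function $0\le f\le\mathbb 1_\Omega$ of mass $t$. They showed that the resulting *total variation profile* $I^{\mathrm{TV}}_\Omega$ is the lower convex envelope of $I_\Omega$.

Passing to the envelope can lose almost everything. Even for a ball, the ratio $I^{\mathrm{TV}}_\Omega(t)/I_\Omega(t)$ tends to zero with $t$. The authors therefore asked whether there is a sequence of increasingly accurate convex relaxations, in the spirit of the Lasserre hierarchy [9, §7].

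General theory does not answer this question. On an image with $N$ pixels, the Lasserre hierarchy is exact at a level of order $N$ [20], a guarantee that disappears under refinement. For shapes with coastline-like boundaries, one wants a level that depends only on the desired accuracy. We show that such a level exists, and we find its order of growth.

### 1.1. Mathematical Overview.

The total variation profile keeps only the one-point statistics $f(x)$ of an unknown region. Our level-$k$ profile $I^{(k)}_\Omega$, defined in §3, keeps the correlations of up to $2k$ points, subject to Lasserre's positivity and volume constraints. It is the value of a convex problem, and

$$I^{\mathrm{TV}}_\Omega\le I^{(2)}_\Omega\le I^{(3)}_\Omega\le\cdots\le I_\Omega .$$

Our only assumption on $\Omega$ is that $I_\Omega$ is finite on $[0,|\Omega|)$. This holds whenever $|\partial\Omega|=0$ [9, Appendix A]. Define the worst relative error at level $k$ by

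$$\gamma_n(k):=\sup_{\Omega\subset\mathbb R^n}\ \sup_{0<t<|\Omega|}\left(1-\frac{I^{(k)}_\Omega(t)}{I_\Omega(t)}\right).$$

**Theorem 1.1.** *Let $\alpha_2=2/3$, and let $\alpha_n=1/(n-1)$ for $n\ge3$. There are constants $c,C>0$, depending only on $n$, such that for all $k\ge2$,*

$$\boxed{\,c\,k^{-\alpha_n}\ \le\ \gamma_n(k)\ \le\ C\,k^{-\alpha_n}(\log k)^{3/2}.\,}$$

For the upper bound (§4), we first show that every isoperimetric profile is convex up to a Hölder error with a universal constant. It then suffices to round a relaxed solution to a random region whose volume is tightly concentrated around $t$. We do this along a tree of cubes. Making neighboring cubes agree on their common walls costs about $k^{-1/(n-1)}$, and for $n\ge3$ this is the main error. In the plane, the main error comes from controlling the volume.

The lower bounds (§5) show that both obstacles are real. In the plane, the hierarchy has difficulty detecting that a number of disks must be an integer. For $n\ge3$, chains of balls can pass around one another and encode a hard system of parity equations.

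### 1.2. Earlier Work.

Leonardi and Saracco [23] characterized the optimal regions in planar domains without necks. Zhang, DeFord, and Solomon [27] used the medial axis to construct competitors in the plane. Neither approach gives convergent lower bounds for general shapes.

Convergence rates for sum-of-squares hierarchies in finitely many variables are surveyed in [21]. Convergent hierarchies are known for some infinite-dimensional problems [10, 17], while relaxations by occupation measures can retain a gap, in particular under integral constraints [19]. On general graphs, balanced cut problems have a constant Lasserre gap even at linear levels [16]. A uniform bound must therefore use Euclidean geometry. We know of no earlier convergence rate or high-level gap for the isoperimetric profile.

We borrow several ideas. Perimeter is expressed through two-point statistics in [12, 13]. Rounding by conditioning and by polynomial reweighting is developed in [5, 25, 4], and rounding along a tree appears in [7, 24]. Shifted quadtrees with portals are due to Arora [3]. Lemmas 4.2 and 4.4 are polynomial analogs of amplitude estimation and amplification [6].

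Our planar example builds on Grigoriev's knapsack functional [14], its analysis in [22], and a polynomial estimate from [18]. Our example for $n\ge3$ uses the incidence graph of [16], which follows Feige's approach to bisection [11].

## 2. Background and Preliminaries.

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

### 2.1. Total Variation.

We use standard facts about sets of finite perimeter [2]. These include traces, the co-area formula, the isoperimetric inequality, and submodularity:

$$P(E\cup F)+P(E\cap F)\le P(E)+P(F).$$

Let $\sigma$ be the rotation-invariant measure on the unit sphere with $\int|\xi\cdot u|\,d\sigma(u)=|\xi|$. For $f\in L^1(\mathbb R^n)$ and $U$ open,

$$(2.1)\qquad \mathrm{TV}[f;U]=\int|\partial_uf|(U)\,d\sigma(u),\qquad |\partial_uf|(U)\le\liminf_{h\to0^+}\int_U\frac{|f(x+hu)-f(x)|}{h}\,dx .$$

For $U=\mathbb R^n$, the quantity $|\partial_uf|(U)$ is both the limit and the supremum of the last integral.

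### 2.2. Sums of Squares.

A *level-$k$ pseudo-expectation* on $\{0,1\}^N$ is a linear functional $\tilde E$ on polynomials of degree at most $2k$, taken modulo $Y_i^2=Y_i$, such that $\tilde E1=1$ and $\tilde Ep^2\ge0$ for $\deg p\le k$. It *satisfies* the equation $q=0$ if $\tilde E[qp]=0$ whenever $\deg q+\deg p\le2k$.

The following published results are used only in §5.

* **(F1)** [15, 26]; see [16, Theorem 2.4]. For every sufficiently large constant $\Delta$ there is $c_\Delta>0$ with the following property. Choose $\Delta N$ equations $x_i\oplus x_j\oplus x_l=b$ independently and uniformly, each on three distinct variables out of $N$. With probability $1-o(1)$, some pseudo-expectation of level $\lfloor c_\Delta N\rfloor$ assigns the value $1$ to the indicator of every equation.
* **(F2)** Blekherman; see [22, Theorem 2.4]. Let $S$ be a univariate polynomial of degree at most $2k\le N$. If $S(\sum Y_i)$ is a sum of squares of polynomials of degree at most $k$ on $\{0,1\}^N$, then
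$$S(z)=\sum_{i=0}^k s_i(z)\prod_{0\le l<i}(z-l)(N-z-l),$$
where $s_i$ is a sum of squares and $\deg s_i\le2(k-i)$.
* **(F3)** [8], combined with Chebyshev's extremal property; see [18, §4.1]. If $\deg R\le D\le\ell$ and $|R|\le1$ on $\{0,1,\dots,\ell\}$, then for $0\le s\le\ell$,
$$|R(-s)|\le C\exp\big(CD^2/\ell+CD\sqrt{s/\ell}\big).$$
* **(F4)** [1]. Every permutation of the grid $\{1,\dots,s\}^{n-1}$ can be carried out in $2ns$ rounds, each of which exchanges some disjoint pairs of adjacent sites.

## 3. Sum-of-Squares Isoperimetric Profile.

### 3.1. Definition.

Introduce commuting symbols $X_x$ for $x\in\Omega$, standing for $\mathbb 1_\Sigma(x)$. Set $X_x=0$ for $x\notin\Omega$. A *polynomial* of degree at most $s$ is an expression

$$p=\sum_{j=0}^s\int X_{x_1}\cdots X_{x_j}\,d\mu_j(x_1,\dots,x_j),$$

where $\mu_j$ is a finite signed Borel measure on $\Omega^j$. An example is the volume $X(U):=\int_UX_x\,dx$.

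Let $y$ assign a number to each set of at most $2k$ points of $\Omega$. Assume that $y(\emptyset)=1$ and that each map $(x_1,\dots,x_j)\mapsto y(\{x_1,\dots,x_j\})$ is bounded and Borel. Put

$$\tilde Ep:=\sum_j\int y(\{x_1,\dots,x_j\})\,d\mu_j.$$

The relation $X_x^2=X_x$ is built into this definition. We call $\tilde E$ a *pseudo-region of level $k\ge2$ and volume $t$* if

$$(3.1)\qquad \tilde Ep^2\ge0\quad(\deg p\le k),\qquad \tilde E[(X(\Omega)-t)\,p]=0\quad(\deg p\le2k-1).$$

To a pseudo-region we attach

$$f(x):=\tilde EX_x,\qquad d(x,x'):=\tilde E(X_x-X_{x'})^2,\qquad g(z):=\int_{\mathbb R^n}d(x,x+z)\,dx .$$

Its perimeter is

$$P(\tilde E):=\int G(u)\,d\sigma(u),\qquad\text{where}\quad G(u):=\sup_{h>0}\frac{g(hu)}h.$$

The *level-$k$ profile* is

$$(3.2)\qquad\boxed{\,I^{(k)}_\Omega(t):=\inf\{P(\tilde E):\tilde E\text{ is a pseudo-region of level }k\text{ and volume }t\}.\,}$$

Both the objective and the feasible set are convex in $y$.

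We record some elementary properties. By (3.1), we have $0\le f\le1$ and $|f(x)-f(x')|\le d(x,x')$. Also,

$$d(x,x')+d(x',x'')-d(x,x'')=2\tilde E\big[(X_x-X_{x'})^2(X_{x'}-X_{x''})^2\big]\ge0.$$

Thus $g$ is even and subadditive, and $G$ is a seminorm, possibly taking the value $+\infty$.

Suppose that $P(\tilde E)<\infty$. The subspace on which $G$ is finite is then all of $\mathbb R^n$. Hence $g$ is Lipschitz, and subadditivity gives $g(hu)/h\to G(u)$ as $h\to0^+$. Given $z$, choose $\xi$ with $\xi\cdot z=G(z)$ and $|\xi\cdot u|\le G(u)$ for all $u$. Integrating gives $|\xi|\le P(\tilde E)$, so

$$(3.3)\qquad g(z)\le|z|\,P(\tilde E).$$

For open $U$, define

$$P(\tilde E;U):=\int\liminf_{j\to\infty}\ j\int_Ud(x,x+u/j)\,dx\,d\sigma(u).$$

This quantity is superadditive over disjoint sets $U$ and concave in $\tilde E$. It equals $P(\tilde E)$ for $U=\mathbb R^n$, and (2.1) gives

$$(3.4)\qquad \mathrm{TV}[f;U]\le P(\tilde E;U).$$

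**Proposition 3.1.** *For $k\ge2$, we have $I^{\mathrm{TV}}_\Omega\le I^{(k)}_\Omega\le I^{(k+1)}_\Omega\le I_\Omega$.*

*Proof.* The first inequality follows from (3.4), and the second by restriction. For the third, evaluation at $X_x=\mathbb 1_\Sigma(x)$ is a pseudo-region of every level, with perimeter $P(\Sigma)$ by §2.1. ∎

### 3.2. Discretization.

Suppose that $\Omega$ is partitioned into Borel cells $K_1,\dots,K_N$ of finite perimeter. For $Y\in\{0,1\}^N$, let $K_Y$ be the union of the cells with $Y_i=1$.

**Proposition 3.2.** *The function $Y\mapsto P(K_Y)$ is a quadratic polynomial. A level-$k$ pseudo-expectation $\tilde E$ satisfying $\sum|K_i|Y_i=t$ induces a pseudo-region of level $k$, volume $t$, and perimeter $\tilde E[P(K_Y)]$.*

*Proof.* Substitute $X_x=Y_i$ for $x\in K_i$. This does not raise degrees, so (3.1) holds.

The quotient $g(hu)/h$ is the pseudo-expectation of the quadratic polynomial $|K_Y\triangle(K_Y-hu)|/h$. The multilinear coefficients of this polynomial are fixed linear combinations of its values at the vectors $Y$ with at most two nonzero entries. By §2.1, they are uniformly bounded and converge as $h\to0$. Pass to the limit and integrate over $u$. ∎

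Consequently, the usual level-$k$ semidefinite relaxation of the discrete problem has a value between $(1-\gamma_n(k))I_\Omega(t)$ and the discrete optimum. Suppose the discrete optimum is at most $(1+\varepsilon)I_\Omega(t)$. By Theorem 1.1, the relaxation then has relative error at most $\varepsilon$ at level $\varepsilon^{-1/\alpha_n}\operatorname{polylog}(1/\varepsilon)$, however many cells there are.

### 3.3. Conditioning.

Call an affine polynomial *nonnegative* if it is the sum of a nonnegative constant, integrals of $X_x$ and $1-X_x$ against nonnegative measures, and a real multiple of $X(\Omega)-t$.

A *weight of order $s$* is a finite sum of products $p^2Z_1\cdots Z_j$, where the $Z_i$ are nonnegative affine polynomials and $\deg p+j\le s$. Orders add under multiplication. We write $p\preceq q$ if $q-p$ is a weight.

If $w$ has order $s$ and $s+\deg q\le k$, then $\tilde E[wq^2]\ge0$. Indeed, after expansion, the terms containing $X(\Omega)-t$ vanish. The remaining terms are integrals of pseudo-expectations of squares, because $X_x$ and $1-X_x$ are idempotent.

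Suppose that $Z$ and $1-Z$ are nonnegative and that a polynomial $\varphi$ is nonnegative on $[0,1]$. The Markov–Lukács theorem writes $\varphi$ as $p^2+z(1-z)q^2$ or $zp^2+(1-z)q^2$, with each term of degree at most $\deg\varphi$. Hence $\varphi(Z)$ is a weight of order $\deg\varphi$.

A *measurement* of order $s\le k-2$ is a finite family of weights $w_i$ of order $s$ with $\sum w_i=1$. Applying it to $\tilde E$ produces outcome $i$ with probability $\tilde Ew_i$, and replaces $\tilde E$ by

$$\tilde E'p:=\tilde E[w_ip]/\tilde Ew_i .$$

This is a pseudo-region of level $k-s$ with the same volume. Outcomes of probability zero contribute nothing to $\sum_i\tilde E[w_ip]$, by Cauchy–Schwarz. Writing $\mathbb E$ for expectation over the outcome, we obtain

$$(3.5)\qquad \mathbb E\tilde E'p=\tilde Ep,\qquad \mathbb EP(\tilde E';U)\le P(\tilde E;U),\qquad \mathbb EP(\tilde E')\le P(\tilde E).$$

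For the last inequality, note that $d'\le d/\tilde Ew_i$, so a finite perimeter remains finite.

## 4. Convergence.

We now prove the upper bound in Theorem 1.1. Put $\beta:=(n-1)/n$.

### 4.1. Approximate Convexity.

Our first step is a version of Jensen's inequality that holds for every shape.

**Proposition 4.1.** *Let $0<t<|\Omega|$. If $\Sigma\subseteq\Omega$ is a random region with $\mathbb E|\Sigma|=t$, then*

$$I_\Omega(t)\le\mathbb EP(\Sigma)+C\,\mathbb E\big||\Sigma|-t\big|^\beta .$$

*Proof.* Let $E,F\subseteq\Omega$ have finite perimeter and volumes $t-b$ and $t+a$, with $a,b>0$. Put $v:=|F\setminus E|\ge a+b$. We interpolate from $E$ toward $E\cup F$, and from $F$ toward $E\cap F$. Lemma A.1 gives

$$I_\Omega(t)\le P(E)+\tfrac bv\big(P(E\cup F)-P(E)\big)+Cb^\beta,$$

$$I_\Omega(t)\le P(F)+\tfrac av\big(P(E\cap F)-P(F)\big)+Ca^\beta .$$

Multiply the first inequality by $a$ and the second by $b$, and add. The terms containing $v$ have a nonpositive sum by submodularity. Setting

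$$\Phi(\Sigma):=P(\Sigma)+C\big||\Sigma|-t\big|^\beta-I_\Omega(t),$$

we get $-\Phi(E)/b\le\Phi(F)/a$.

Sets of both kinds exist, so some real number $\lambda$ lies between all the left-hand sides and all the right-hand sides. Then $\Phi(\Sigma)\ge\lambda(|\Sigma|-t)$ for every $\Sigma\subseteq\Omega$, including those of volume $t$. Take expectations. ∎

### 4.2. Measuring a Volume.

Sampling $m$ points estimates a volume to accuracy $m^{-1/2}$. Sums of squares allow accuracy $m^{-1}$ at the same order. The following lemma is proved in Appendix B.

**Lemma 4.2.** *For $m\ge2$ there are polynomials $w_0,\varphi_1,\dots,\varphi_m$ of degree at most $4m$, nonnegative on $[0,1]$, and numbers $z_0=0,z_1,\dots,z_m$ with the following properties. Put $w_i(z):=z\varphi_i(z)$ for $i\ge1$ and $\varphi:=\sum\varphi_i$. Then $\sum_{i=0}^mw_i=1$, and on $[0,1]$,*

$$zw_0(z)\le m^{-2},\qquad\varphi(z)\le2m^2,\qquad\sum_{i=0}^mw_i(z)(z-z_i)^2\le Cz/m^2 .$$

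### 4.3. Rounding along a Tree.

For the rest of §4, rescale so that $t=1$. The isoperimetric inequality gives $I_\Omega(1)\ge1$. Define the *variance* of a pseudo-region by

$$V:=\int f(1-f)\,dx\le1.$$

**Proposition 4.3.** *For sufficiently large $k$, depending only on $n$, every pseudo-region of level $k$ and volume $1$ satisfies*

$$I_\Omega(1)\le\left(1+C\,\frac{(\log k)^{n/(n-1)}}{k^{1/(n-1)}}\right)P(\tilde E)+\frac Ck+C\left(\frac{V\log^3k}{k^2}\right)^{\beta/2}.$$

*Proof.* Assume that $P(\tilde E)<\infty$. Let $A:=\{f>1/2\}$, so $|A|\le2$. For a Borel set $U$, put

$$Z_U^+:=\tfrac12X(U\setminus A),\qquad Z_U^-:=\tfrac12\int_{U\cap A}(1-X_x)\,dx .$$

Both $Z_U^\pm$ and $1-Z_U^\pm$ are nonnegative affine polynomials, and

$$(4.1)\qquad X(U)=|U\cap A|+2Z_U^+-2Z_U^-,\qquad\tilde E(Z_\Omega^++Z_\Omega^-)=\tfrac12\int\min(f,1-f)\le V .$$

*Step 1: The tree.* Fix a shift $\xi\in[0,k)^n$. The cubes of the grid $\xi+k\mathbb Z^n$ that meet $\Omega$ are the *top cubes*. Their number is not bounded in terms of $k$, so we distribute them among $B$ *buckets*, where $B$ is a power of two in $[k^4,2k^4)$.

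Under a uniformly random assignment, two cubes share a bucket with probability $1/B$. Since $\tilde E(Z_\Omega^\pm)^2\le1$, some assignment satisfies

$$(4.2)\qquad\sum_\pm\ \sum_{\substack{Q\ne Q'\\ \text{in the same bucket}}}\tilde E[Z_Q^\pm Z_{Q'}^\pm]\le2/B .$$

Form a complete binary tree with the buckets at the bottom, discarding empty nodes. The children of a bucket are its top cubes. Below these, split each cube into $2^n$ equal children, until the side length is at most $1/k$. The whole tree has depth $J\le C\log k$. We identify each node with the union of the cubes below it.

*Step 2: The measurements.* Set $m:=\lfloor c_0k/\log k\rfloor$ and $q:=\lfloor m^{1/(n-1)}\rfloor$. We attach to each internal node the product of the following measurements.

* At a node other than a bucket, use $(w_i(Z_U^\pm))_i$ for each child $U$ and each sign. On outcome $i$, the *estimate* of $Z^\pm_U$ is $\zeta_U^\pm:=z_i$.
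* At a bucket, treat each sign separately. Write $Z_Q=Z_Q^\pm$ for its children and $Z=\sum Z_Q$. Use the weights $w_0(Z)$ and $Z_Q\varphi_i(Z)$, which sum to $1$. On outcome $0$, all estimates are zero. On outcome $(Q,i)$, set $\zeta_Q^\pm:=z_i$ and set the other estimates to zero.
* At a cube of side $2R$, call the parts of its $n$ bisecting hyperplanes inside the closed cube its *walls*. Call the points of $\xi+(R/q)\mathbb Z^n$ on these walls its *portals*. Also use $(X_x,1-X_x)$ for each portal $x$. The outcome assigns a value in $\{0,1\}$ to that portal.

The order at each node is at most $Cm$. For small $c_0$, the total order along a branch is at most $k/2$.

Give the root the state $\tilde E$. A node $U$ applies its measurement to its state $\tilde E_U$ and passes the result to all its children. The children then proceed independently. At each leaf $Q$, put $f_Q(x):=\tilde E_QX_x$ and draw an independent uniform threshold $\theta_Q\in(0,1)$. Define

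$$\Sigma_Q:=\{x\in Q:f_Q(x)>\theta_Q\},\qquad\Sigma:=\bigcup_Q\Sigma_Q\subseteq\Omega .$$

*Step 3: Accuracy of the estimates.* The measurements are fixed in advance and each sums to $1$. In computing the mean error of an estimate, we may therefore sum out all factors except the one that produced it.

If the parent of $U$ is not a bucket, Lemma 4.2 gives

$$\mathbb E\tilde E_U(Z_U^\pm-\zeta_U^\pm)^2=\tilde E\sum_iw_i(Z_U^\pm)(Z_U^\pm-z_i)^2\le C\tilde EZ_U^\pm/m^2 .$$

For a bucket and a fixed sign, the sum of these errors over the children is $\tilde Ee$, where

$$e=w_0(Z)\sum_QZ_Q^2+\sum_{Q}\sum_{i\ge1}Z_Q\varphi_i(Z)\Big[(Z_Q-z_i)^2+\sum_{Q'\ne Q}Z_{Q'}^2\Big].$$

We have $\sum Z_Q^2\preceq Z^2$ and $Z\varphi(Z)\preceq1$, as well as

$$(Z_Q-z_i)^2\preceq2(Z-z_i)^2+2(Z-Z_Q)^2,\qquad\sum_{Q'\ne Q}Z_{Q'}^2\preceq(Z-Z_Q)^2\preceq Z(Z-Z_Q).$$

Hence, using only weights of order $O(m)$,

$$e\preceq2\sum_{i\ge0}w_i(Z)(Z-z_i)^2+3\sum_QZ_Q(Z-Z_Q)\preceq\frac{CZ}{m^2}+3\sum_{Q\ne Q'}Z_QZ_{Q'} .$$

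Each generation partitions $\Omega$ up to a null set. By (4.1) and (4.2),

$$(4.3)\qquad\sum_{U\ne\text{root}}\ \sum_\pm\mathbb E\tilde E_U(Z_U^\pm-\zeta_U^\pm)^2\le C\big(JV/m^2+1/B\big).$$

*Step 4: The volume of $\Sigma$.* The sums $\sum_U\tilde E_UX(U)$ over successive generations, followed by $|\Sigma|$, form a martingale starting at $1$. Each increment is a sum of conditionally independent terms of mean zero, one for each node.

Since $(\tilde E'p)^2\le\tilde E'p^2$, the conditional variance of the term from an internal node $U$ is at most $\min_{\lambda\in\mathbb R}\tilde E_U(X(U)-\lambda)^2$. This vanishes at the root. At the other internal nodes, it is controlled by (4.1) and (4.3).

The conditional variance from a leaf $Q$ is at most

$$\mathbb E_{\theta_Q}|\Sigma_Q\triangle(A\cap Q)|^2\le2|Q|\,\tilde E_Q(Z_Q^++Z_Q^-),$$

and $|Q|\le k^{-2}$. Therefore

$$(4.4)\qquad\mathbb E|\Sigma|=1,\qquad\operatorname{Var}|\Sigma|\le C\big(Vk^{-2}\log^3k+k^{-4}\big).$$

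*Step 5: The perimeter of $\Sigma$.* By the co-area formula, (3.4), and (3.5), the expected perimeter inside the open leaves is at most $P(\tilde E)$. The rest is the integral of $|u^+-u^-|$ over the walls and the faces of the top cubes, where $u^\pm$ are the two traces of $\mathbb 1_\Sigma$.

Consider the walls normal to $e_i$ in cubes of side $2R$. For $x$ on such a wall, round its coordinates down to obtain a portal $\hat x$. Let $b(x)$ be the value assigned to this portal. If $x'$ lies in a leaf $Q$ of the same cube, then

$$\mathbb E_{\theta_Q}|\mathbb 1_\Sigma(x')-b(x)|=|f_Q(x')-b(x)|=\tilde E_Q(X_{x'}-X_{\hat x})^2.$$

The expectation of the last expression is $d(x',\hat x)$. Traces are $L^1$ limits over thin adjacent layers, so Fatou's lemma gives

$$\mathbb E\int_{\text{these walls}}|u^\pm-b|\le\liminf_{j\to\infty}\ j\int_0^{1/j}\int_{\{x_i\in\xi_i+R\mathbb Z\}}d(x\pm se_i,\hat x)\,d\mathcal H^{n-1}(x)\,ds .$$

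Average the right-hand side over $\xi$. The mean of the inner integral is $1/R$ times the average of $g(z\pm se_i)$ over $z\in[0,R/q)^{n-1}\subset e_i^\perp$. By (3.3), this is at most $(\sqrt n/q+s/R)P(\tilde E)$. Another use of Fatou's lemma bounds the mean of the right-hand side by $\sqrt n\,P(\tilde E)/q$.

On the faces of the top cubes, use $b=0$. The integrand becomes $f(x\pm se_i)$, and the inner integral has mean $1/k$.

Now use $|u^+-u^-|\le|u^+-b|+|u^--b|$ and sum over scales, directions, and signs. For some $\xi$,

$$(4.5)\qquad\mathbb EP(\Sigma)\le(1+CJ/q)\,P(\tilde E)+2n/k .$$

Proposition 4.1 gives $I_\Omega(1)\le\mathbb EP(\Sigma)+C(\operatorname{Var}|\Sigma|)^{\beta/2}$. Substitute (4.4) and (4.5), noting that $k^{-2\beta}\le1/k$. ∎

*Proof of the upper bound for $n\ge3$.* Here $\beta/2\ge1/3$ and $V\le1$, so the last two terms in Proposition 4.3 are $O(k^{-2/3}\log k)$. This is $O(k^{-1/(n-1)})$. Since $I_\Omega(1)\ge1$ and $n/(n-1)\le3/2$, the bound follows. ∎

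### 4.4. The Plane.

For $n=2$, the bound $V\le1$ gives only the exponent $1/2$. To reach $2/3$, we first reduce the variance.

**Lemma 4.4.** *Let $n=2$ and $L\ge1$, and let $k$ be sufficiently large. Suppose that $\tilde E$ has level $2k$, volume $1$, and perimeter at most $L$. There is an adaptive sequence of measurements, of total order at most $k$, whose result satisfies*

$$P(\tilde E')\le20L\quad\text{and}\quad V'\le C(L^2/k)^{2/3}$$

*with probability at least $9/10$.*

*Proof.* We first describe one step, starting from a state with perimeter at most $20L$ and variance $V>0$. Put $m:=\lceil4V^{-1/2}\rceil$ and $r:=c_1/(m^2L)$, with $c_1$ small.

Let $A:=\{f>1/2\}$. Define $M_x:=1-X_x$ on $A$ and $M_x:=X_x$ elsewhere, and let $Z:=\frac13\int M_x\,dx$. Both $Z$ and $1-Z$ are nonnegative, since

$$3(1-Z)=(2-|A|)+2X(A)-(X(\Omega)-1).$$

Tile the plane by squares of side $r$. Use the measurement consisting of $w_0(Z)$ and, for each square $Q$ meeting $\Omega$, the two weights

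$$\tfrac13\varphi(Z)\int_{Q\cap A}M_x\,dx,\qquad\tfrac13\varphi(Z)\int_{Q\setminus A}M_x\,dx .$$

Its order is at most $CV^{-1/2}$. By concavity, the new variance satisfies $\mathbb EV'\le V$. We obtain more in each of two cases.

*Case 1: $\tilde Ew_0(Z)\ge1/2$.* On the outcome $w_0(Z)$,

$$V'\le3\tilde E'Z\le6/m^2\le V/2.$$

So the variance halves with probability at least $1/2$.

*Case 2: $\tilde E[Z\varphi(Z)]>1/2$.* For every function $\psi$, we have $V'\le\int\tilde E'(X_y-\psi(y))^2dy$. On the outcome $w_0(Z)$, take $\psi=f$. On the two outcomes belonging to $Q$, obtain $\psi$ by changing $f$ on $Q$ to $0$ and to $1$, respectively. Write $x\sim y$ if the two points lie in the same square. Then

$$\mathbb EV'-V\le\frac13\iint_{x\sim y}\tilde E\Big[\varphi(Z)\,M_x\big((X_y-X_x)^2-(X_y-f(y))^2\big)\Big]dx\,dy .$$

When $M_x=1$, we have $(X_x-f(x))^2\ge1/4$. Thus, for all Boolean values of $X_x$ and $X_y$,

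$$M_x\big((X_y-X_x)^2-(X_y-f(y))^2\big)\le-\tfrac14M_x+3(X_x-X_y)^2+2|f(x)-f(y)| .$$

A nonnegative function of two Boolean variables is represented by a weight of order two. We may therefore multiply this inequality by $\varphi(Z)$ and apply $\tilde E$. Using $\varphi(Z)\preceq2m^2$ and (3.3), we find

$$\mathbb EV'-V\le-\frac{r^2}4\tilde E[Z\varphi(Z)]+Cm^2r^3L\le-\frac{r^2}{16}\le-\frac{cV^2}{L^2},$$

provided that $c_1$ is small enough.

Now let $V_*:=C_1(L^2/k)^{2/3}$. Repeat the step until the variance is at most $V_*$, the perimeter exceeds $20L$, or the total order exceeds $k/2$. Each step has order $O(k^{1/3})$, so the total never exceeds $k$.

To bound the expected total order, use the potential

$$H(v):=L^2\int_0^v\max(s,V_*/2)^{-5/2}ds.$$

It is increasing, concave, and at most $CL^2V_*^{-3/2}$. Let $V>V_*$. In Case 2, Jensen's inequality gives

$$H(V)-\mathbb EH(V')\ge H'(V)\,cV^2/L^2=cV^{-1/2}.$$

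In Case 1, compare $H$ with its tangent line at $V$. On $[0,V/2]$, the tangent exceeds $H$ by at least

$$\int_{V/2}^V(H'(s)-H'(V))\,ds=cL^2V^{-3/2}\ge cV^{-1/2}.$$

Since $\mathbb EV'\le V$, the potential again drops by $cV^{-1/2}$ in expectation.

In both cases, the expected drop is at least a constant times the order of the step. The expected total order is therefore at most $CL^2V_*^{-3/2}$, which is at most $k/40$ for large $C_1$. By Markov's inequality, the order exceeds $k/2$ with probability at most $1/20$.

Finally, the perimeter is a nonnegative supermartingale by (3.5). The probability that it ever exceeds $20L$ is at most $1/20$. ∎

*Proof of the upper bound for $n=2$.* Put $L:=I_\Omega(1)$ and $\varepsilon_k:=k^{-2/3}(\log k)^{3/4}$. Apply Lemma 4.4 to a pseudo-region of level $2k$ with $P(\tilde E)\le L$. The result has level at least $k$.

On success, Proposition 4.3 gives $P(\tilde E')\ge(1-C\varepsilon_k)L$. On failure, we still have $P(\tilde E')\ge(1-\gamma_2(k))L$. Since $P(\tilde E)\ge\mathbb EP(\tilde E')$,

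$$\gamma_2(2k)\le C\varepsilon_k+\gamma_2(k)/10 .$$

We have $\varepsilon_k\le2\varepsilon_{2k}$ and $\gamma_2\le1$, so induction gives $\gamma_2(k)\le C\varepsilon_k$ for powers of two. Monotonicity extends this to all $k$. ∎

## 5. Examples Attaining the Rate.

Both examples are finite unions of balls, and both pseudo-regions come from finite partitions through Proposition 3.2. Since $\gamma_n$ is nonincreasing, it suffices to treat large $k$.

### 5.1. Disks in the Plane.

Let $j$ be a large integer, and put $N:=j^2$ and $z_*:=j-\frac12$. Take $\Omega$ to be the disjoint union of one disk of area $100N$ and $N$ disks of area $1$. Set $t:=100N+z_*$.

**Proposition 5.1.** *There is $c_0>0$ such that, for large $j$ and $2\le k\le c_0j^{3/2}$,*

$$I_\Omega(t)\ge2\sqrt\pi\,(10j+z_*+0.15),\qquad I^{(k)}_\Omega(t)\le2\sqrt\pi\,(10j+z_*+3/N).$$

The relative gap is thus at least $c/j$. Taking $j$ of order $k^{2/3}$ proves the lower bound in Theorem 1.1 for $n=2$.

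*Proof.* Suppose that a competitor omits area $x\ge0$ from the large disk. It then has area $z_*+x$ in the small disks. By the isoperimetric inequality and concavity of the square root, its perimeter divided by $2\sqrt\pi$ is at least

$$\sqrt{100N-x}+\psi(z_*+x)\ge10j-x/10+\psi(z_*+x),\qquad\psi(v):=\lfloor v\rfloor+\sqrt{v-\lfloor v\rfloor}.$$

For $x\le1/2$, use $\psi(z_*+x)\ge\psi(z_*)>z_*+0.2$. For $x\ge1/2$, use $\psi(v)\ge v$. This proves the first bound.

For the second, let $Y_1,\dots,Y_N$ indicate the inclusion of the small disks, and put $Z:=\sum Y_i$. Inside the large disk, fix $2N$ disjoint closed disks of area $1/2$. Let $W_1,\dots,W_{2N}$ indicate their removal. The rest of the large disk is always included. The volume constraint and the perimeter are

$$\sum W_l=2(Z-z_*),\qquad 2\sqrt\pi\Big(10j+Z+2^{-1/2}\sum W_l\Big).$$

For a polynomial $p(Y)$ of degree at most $N$, let $\operatorname{Sym}p$ be the univariate polynomial of degree at most $\deg p$ whose value at $z\in\{0,\dots,N\}$ is the average of $p$ over $\{Z=z\}$. Define two functionals:

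* $\mathcal Gp:=(\operatorname{Sym}p(\cdot,0))(z_*)$, which is Grigoriev's functional [14] with $W=0$.
* $\mathcal Up$, the true expectation obtained as follows. Choose $Z$ uniformly from $\{j,\dots,N\}$. Then choose $Y$ and $W$ independently and uniformly with sums $Z$ and $2(Z-z_*)$.

Both satisfy the volume constraint. For $\mathcal G$, this follows from $\operatorname{Sym}((Z-z_*)p)=(z-z_*)\operatorname{Sym}p$. Put

$$\tilde E:=(1-N^{-2})\mathcal G+N^{-2}\mathcal U.$$

Its perimeter obeys the claimed bound, so it remains to prove $\tilde Ep^2\ge0$ for $\deg p\le k$.

Write $p$ in multilinear form. Replace every product of $i$ distinct variables $W_l$ by

$$\prod_{0\le l<i}\frac{2(Z-z_*)-l}{2N-l}.$$

The result $\bar p(Y)$ has degree at most $k$. It is the conditional expectation of $p$ given $Y$ under $\mathcal U$, so $\mathcal Up^2\ge\mathcal U\bar p^2$. Also, $\bar p-p(\cdot,0)$ is a multiple of $Z-z_*$, so $\mathcal Gp^2=\mathcal G\bar p^2$.

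Apply (F2) to $\operatorname{Sym}\bar p^2$ and write it as $S_1+S_2$, where $S_1$ collects the terms with $i\le j$. Both parts are nonnegative on $\{0,\dots,N\}$. Moreover, $S_1(z_*)\ge0$, and $S_2$ vanishes at $0,1,\dots,j$. Let $\mu$ be the maximum of $S_2$ on $\{j,\dots,N\}$. Then

$$(5.1)\qquad\tilde Ep^2\ge N^{-3}\mu-|S_2(z_*)| .$$

Following [18], factor $S_2(z)=R(z)\prod_{l=0}^j(z-l)$. On the integers of $[10j,N]$, we have $|R|\le\mu(9j)^{-(j+1)}$. By (F3),

$$|S_2(z_*)|\le j^{j+1}|R(z_*)|\le C\mu\,9^{-j}\exp\big(Ck^2/j^2+Ck/\sqrt j\big).$$

For small $c_0$ and large $j$, this is at most $2^{-j}\mu\le N^{-3}\mu$. The right-hand side of (5.1) is therefore nonnegative. ∎

### 5.2. Chains of Balls.

Let $n\ge3$. We first show how a union of balls encodes a graph.

Let $\Gamma$ be a finite induced subgraph of $\mathbb Z^n$ whose degrees $q_v$ are all $2$ or $3$. For $a<1$ close to $1$, let $\Omega$ be the union of the closed unit balls centered at the points $2av$, $v\in\Gamma$. Two balls meet exactly when their vertices are adjacent.

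Cutting each overlap along its bisecting hyperplane partitions $\Omega$ into *rooms* $K_v$. Adjacent rooms share a flat *door* of area $D$. Let $\omega$ be the volume of the unit ball and $\kappa$ the volume of one removed cap, and put $\omega':=\omega-2\kappa$. Both $D$ and $\kappa$ tend to zero as $a\to1$.

For a vertex set $S$, let $K_S$ be the union of its rooms, and let $b(S)$ count its vertices of degree $3$ in $\Gamma$. Let $\chi(S)$ be $|S|$ minus the number of edges inside $S$.

**Proposition 5.2.** *For $\eta\in(0,1)$ and $a$ sufficiently close to $1$, there are numbers $h$ and $\delta\in[-\eta,\eta]$, independent of $\Gamma$, such that*

$$(5.2)\qquad P(K_S)-h|K_S|=D\big(2\chi(S)+\delta\,b(S)\big)\quad\text{for all }S.$$

*Moreover, for every $\Sigma\subseteq\Omega$ there is a vertex set $S$ with*

$$(5.3)\qquad P(\Sigma)-h|\Sigma|\ge2D\big((1-\eta)\chi(S)-\eta\,b(S)\big)+\tfrac\eta{16}\big||\Sigma|-|K_S|\big| .$$

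The absence of an error proportional to the number of rooms is essential, because our chains will be long.

*Proof.* Let $\operatorname{cut}(S)$ count the edges leaving $S$. By the divergence theorem, the spherical part of $\partial K_v$ has area $n|K_v|-aDq_v$. Thus

$$P(K_S)-n|K_S|=-aD\sum_{v\in S}q_v+D\operatorname{cut}(S).$$

Let $\Sigma$ have finite perimeter. Put $F_v:=\Sigma\cap K_v$ and $S:=\{v:|F_v|>\omega/2\}$. Let $\tau_{vw}$ be the area of the trace of $F_v$ on the door $vw$. This door contributes at least $|\tau_{vw}-\tau_{wv}|$ to $P(\Sigma)$, and

$$(D-\tau_{vw})+\tau_{wv}+|\tau_{vw}-\tau_{wv}|\ge D.$$

Sum Lemma C.1 over the rooms, using the last inequality when $v\in S$ and $w\notin S$. We obtain

$$P(\Sigma)-n|\Sigma|\ge-aD\sum_{v\in S}q_v+(1-\eta)D\operatorname{cut}(S)+\tfrac\eta8\big||\Sigma|-|K_S|\big| .$$

Now use the identities

$$\sum_{v\in S}q_v=2|S|+b(S),\qquad|K_S|=\omega'|S|-\kappa\,b(S),\qquad\operatorname{cut}(S)=2\chi(S)+b(S).$$

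Set $h:=n-2aD/\omega'$ and $\delta:=1-a(1+2\kappa/\omega')$. This gives (5.2). It also gives (5.3), once $|\delta|\le\eta$ and $2aD/\omega'\le\eta/16$. ∎

### 5.3. Parity Equations in Space.

*Proof of the lower bound for $n\ge3$.*

*Step 1: The equations.* Take $M=\Delta N$ random equations as in (F1). There are $2N$ *literals*, each assigning a value to one variable. There are $4M$ *local solutions*, each consisting of an equation and a satisfying assignment to its three variables. Join every local solution to its three literals, obtaining $12M$ incidences.

For a large integer constant $\Delta\ge10$, the following holds with probability $1-o(1)$:

$$(5.4)\qquad\text{any set of at most }1.1N\text{ literals contains all three literals of at most }0.7M\text{ local solutions.}$$

Indeed, fix such a set. Each equation independently contributes a count in $[0,4]$, with mean at most $4(0.55)^3+o(1)<0.67$. Hoeffding's inequality bounds the failure probability by $e^{-cM}$, and there are at most $4^N$ sets. Fix a system satisfying both (5.4) and the conclusion of (F1).

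*Step 2: The embedding.* Let $s:=\lceil(12M)^{1/(n-1)}\rceil$, and order $\{1,\dots,s\}^{n-1}$ along a Hamiltonian path. Give the incidences distinct starting sites, so that those of each literal are consecutive. Give them distinct ending sites, so that those of each local solution are consecutive. Route them in $2ns$ rounds using (F4).

We turn each route into a lattice path in $\mathbb Z^{n-1}\times\mathbb Z$, called a *wire*. The wire for starting site $p$ begins at $(6p,0)$ and takes one step up. In each round, it takes ten further steps.

* For an exchange between $p$ and $p+e$, choose a horizontal coordinate vector $e'\perp e$, which exists because $n\ge3$. The wire at $p$ steps by $e'$, then up, then six times by $e$, then by $-e'$, then up. Its partner does the same with $(-e,-e')$.
* A stationary wire steps four times by $e_1$, then up, then four times by $-e_1$, then up.

The wires are vertex-disjoint. The two wires in an exchange pass on opposite sides of the segment $[6p,6p+6e]$ and stay within horizontal distance one of it. Different such segments are at distance at least six. Horizontally, an exchanging wire meets the grid lines through $6\mathbb Z^{n-1}$ only within distance one of its own two sites, so it avoids the stationary wires.

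At the bottom height, join the wires of each literal along the dilated Hamiltonian path. At the top height, do the same for each local solution. Call these joining paths *spines*. Variables that occur in no equation get no spines.

Finally, dilate by two and subdivide every edge. The result is an induced subgraph $\Gamma$ of $\mathbb Z^n$ with the following properties:

* All degrees are $2$ or $3$, and at most $24M$ vertices have degree $3$.
* All wires have the same number $\Lambda$ of interior vertices, and $\Lambda$ is of order $N^{1/(n-1)}$.
* The spines have $O(M)$ vertices in total.

Build $\Omega$ as in §5.2, with $\eta:=1/(1440\Delta)$. Fix $a$ so close to $1$ that Proposition 5.2 holds and $D\le\eta/2000$.

*Step 3: The pseudo-region.* On the spine of a literal, let $Y_v$ be the indicator of that literal. On the spine of a local solution and the interiors of its three wires, let $Y_v$ be the indicator of that local solution. These are polynomials of degree at most three in the original variables. Hence (F1) gives a pseudo-expectation in $Y$ of level $k:=\lfloor c_\Delta N/6\rfloor$.

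The two literals of a variable have equally many wires, so their spines have equal volume. The four local solutions of an equation also have equal volume, counting their wires. By Cauchy–Schwarz, the indicator that an equation is violated annihilates every polynomial of degree at most $6k$ in the original variables under $\tilde E$. Therefore $\tilde E$ satisfies $\sum|K_v|Y_v=t$ for a constant

$$t=3M\Lambda\omega'+O(M),\qquad 0<t<|\Omega|.$$

Consider $\chi=\sum_vY_v-\sum_{vw}Y_vY_w$, where the second sum runs over edges. Each spine contributes its indicator. Each wire contributes minus the indicator of its local solution. Hence $\tilde E\chi\le N+M-3M$. By (5.2) and Proposition 3.2,

$$(5.5)\qquad I^{(k)}_\Omega(t)-ht\le2D(N-2M)+24\eta DM .$$

*Step 4: True regions.* We claim that, for large $N$,

$$(5.6)\qquad I_\Omega(t)-ht\ge2D(1.05N-2M)-48\eta DM .$$

The right-hand side is negative. Let $|\Sigma|=t$, and take $S$ from (5.3). We always have $\chi(S)\ge-b(S)/2\ge-12M$. If $|K_S|>t+M$, then (5.3) gives

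$$P(\Sigma)-ht\ge-72DM+\eta M/16\ge0,$$

which suffices.

Suppose instead that $|K_S|\le t+M$. Call a wire *full* if all its vertices, including its endpoints, lie in $S$. The number $F$ of full wires satisfies

$$F\le\frac{t+M}{\Lambda\omega'}=3M+o(N).$$

A spine meeting $S$ contributes at least $1$ to $\chi(S)$. The edges and interior vertices of a wire contribute $-1$ if it is full, and at least $0$ otherwise. If the full wires meet $T$ literals and $U$ local solutions, it follows that

$$\chi(S)\ge T+U-F.$$

If $T>1.1N$, use $U\ge F/3$ to get $\chi(S)\ge1.1N-2M-o(N)$.

If $T\le1.1N$, then (5.4) shows that at most $0.7M$ local solutions have three full wires. Thus $F\le2U+0.7M$, and $\chi(S)\ge-1.85M-o(N)$.

Since $\Delta\ge10$, both cases give $\chi(S)\ge1.05N-2M$. Now (5.3) proves (5.6).

Subtracting (5.5) from (5.6) yields

$$I_\Omega(t)-I_\Omega^{(k)}(t)\ge D(0.1N-72\eta M)=DN/20.$$

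Intersecting $\Omega$ with a half-space shows that $I_\Omega(t)\le P(\Omega)\le CN\Lambda$. The relative gap is therefore at least $c/\Lambda\ge ck^{-1/(n-1)}$. The construction works for every large $N$, which completes the proof of Theorem 1.1. ∎

## 6. Discussion and Conclusion.

The nonconvex features of the isoperimetric profile can be recovered by convex relaxations, with an error that is uniform over all shapes. Up to logarithms, relative accuracy $\varepsilon$ requires level $\varepsilon^{-3/2}$ in the plane and level $\varepsilon^{-(n-1)}$ in higher dimensions, and these levels suffice. Several questions remain.

* Our upper and lower bounds differ by a logarithmic factor. It comes from the depth of the tree in Proposition 4.3, and we do not know whether it is necessary.
* Theorem 1.1 concerns the accuracy of the relaxations. We do not address the bit complexity of solving them, or the exact computation problem [9, Open Problem 2.1].
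* The rounding uses only certain products of local volumes and portal values. This suggests looking for sparse relaxations that keep the same guarantee and are small enough for geographic data.
* It would be useful to find the exponents for the population-weighted profile of [9, §6.2]. Lemma A.1 uses Lebesgue measure, so they may differ.

## Appendix A. Interpolation between nested regions.

**Lemma A.1.** *Let $E,F$ be bounded sets of finite perimeter, one of which contains the other. Put $W:=E\triangle F$, and let $0<s\le|W|$. There is a set $\Sigma$ between them with $|\Sigma\triangle E|=s$ and*

$$P(\Sigma)\le P(E)+\frac s{|W|}\big(P(F)-P(E)\big)+Cs^{(n-1)/n}.$$

*Proof.* Represent $W$ by its points of density one. Let $\nu:=|D\mathbb 1_F|-|D\mathbb 1_E|$ and $\ell:=s^{1/n}$. By averaging over translations, choose a grid of open cubes $Q$ of side $\ell$ whose faces are null for both perimeter measures and satisfy

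$$\sum_Q\mathcal H^{n-1}(W\cap\partial Q)\le2n|W|/\ell.$$

Give each cube the cost $c_Q:=\nu(Q)+\mathcal H^{n-1}(W\cap\partial Q)$. Cubes with $|W\cap Q|=0$ have nonnegative cost, and we discard them. Order the others by increasing $c_Q/|W\cap Q|$. Choose $j$ and $\theta\in(0,1]$ such that

$$\sum_{i<j}|W\cap Q_i|+\theta|W\cap Q_j|=s.$$

By the ordering,

$$(\mathrm A.1)\qquad\sum_{i<j}c_{Q_i}+\theta c_{Q_j}\le\frac s{|W|}\big(P(F)-P(E)\big)+\frac{2ns}\ell .$$

For $x\in Q_j$, let $u(x)$ be the fraction of the volume of $W\cap Q_j$ with first coordinate below $x_1$. Choose a uniformly random arc of length $\theta$ in $\mathbb R/\mathbb Z$, and let $T\subseteq Q_j$ be its preimage under $u$.

The set $T$ is a union of at most two slabs, and $|W\cap T|=\theta|W\cap Q_j|$. Each point of $Q_j$ lies in $T$ with probability $\theta$. Some arc therefore gives $\nu(T)\le\theta\nu(Q_j)\le\theta c_{Q_j}$.

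Let $\Sigma$ agree with $F$ on $Q_1\cup\dots\cup Q_{j-1}\cup T$ and with $E$ elsewhere. On the grid faces, its jump is at most $\mathbb 1_W$. Any perimeter measure gives $\partial T$ a mass of at most $\mathcal H^{n-1}(\partial T)\le4n\ell^{n-1}$. Hence

$$P(\Sigma)\le P(E)+\sum_{i<j}c_{Q_i}+\nu(T)+8n\ell^{n-1}.$$

Combine this with (A.1) and $s/\ell=\ell^{n-1}=s^{(n-1)/n}$. ∎

## Appendix B. Polynomial partitions of unity.

*Proof of Lemma 4.2.* Write $z=\sin^2(\theta/2)$. Let

$$K(\vartheta):=c_m\left(\frac{\sin(m\vartheta/2)}{\sin(\vartheta/2)}\right)^6$$

be the Jackson kernel with unit integral on $[-\pi,\pi]$. It is an even trigonometric polynomial of degree $3(m-1)$, bounded on this interval by $Cm(1+m|\vartheta|)^{-6}$. Its second and fourth moments are therefore $O(m^{-2})$ and $O(m^{-4})$.

Divide $[0,\pi]$ into $m$ equal intervals $I_i$ with midpoints $\theta_i$. Put

$$z_i:=\sin^2(\theta_i/2),\qquad J_i(z):=\int_{|\vartheta|\in I_i}K(\theta-\vartheta)\,d\vartheta .$$

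The integral is even in $\theta$, so $J_i$ is a polynomial in $z$ of degree at most $3(m-1)$. These polynomials are nonnegative on $[0,1]$ and sum to $1$.

Let $\delta_i:=|\sqrt z-\sqrt{z_i}|$. For $|\vartheta|\in I_i$, we have $\delta_i\le\operatorname{dist}(\theta-\vartheta,2\pi\mathbb Z)+\pi/m$. Also, $(z-z_i)^2\le8z\delta_i^2+2\delta_i^4$. The moment bounds give

$$\sum_{i=1}^mJ_i(z)(z-z_i)^2\le C(z/m^2+1/m^4).$$

Now set

$$w_0:=\left(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\right)^2,\qquad\varphi:=\frac{1-w_0}z,\qquad\varphi_i:=\varphi J_i .$$

The function $w_0$ is a polynomial in $z$ of degree $m-1$. It satisfies $w_0(0)=1$, and on $[0,1]$ we have $0\le w_0\le1$ and $zw_0\le m^{-2}$. Markov's inequality for derivatives of polynomials gives $0\le\varphi\le2m^2$. Finally,

$$\sum_{i=0}^mw_i(z)(z-z_i)^2\le\frac z{m^2}+C\min(1,2m^2z)\Big(\frac z{m^2}+\frac1{m^4}\Big)\le\frac{Cz}{m^2}.\qquad∎$$

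## Appendix C. Stability of a room.

Let $K$ be a room from §5.2, centered at the origin, with $q\le3$ doors. For $F\subseteq K$ of finite perimeter, let $\tau_i\in[0,D]$ be the area of its trace on door $i$. Define

$$e(F):=P(F)-\sum_i\tau_i-n|F|.$$

The divergence theorem gives $e(K)=-aDq$.

**Lemma C.1.** *Let $\eta\in(0,1)$, and let $a$ be sufficiently close to $1$. Put $s=1$ if $|F|>\omega/2$, and $s=0$ otherwise. Then*

$$e(F)\ge s\,e(K)+(1-\eta)\sum_i|\tau_i-sD|+\tfrac\eta8\big||F|-s|K|\big| .$$

*Proof.* Put $T:=\sum|\tau_i-sD|$ and $\theta:=\eta/4$. Assume that $a\ge1-\eta/2$, so $(1-\theta)a-\theta\ge1-\eta$.

The vector field $x$ has length at most $1$ on $K$, and its outward normal component on each door is $a$. The divergence theorem gives

$$(\mathrm C.1)\qquad P(F)-\sum\tau_i\ge\Big|\,n|F|-a\sum\tau_i\Big| .$$

*The case $s=0$.* We may assume that $|F|>0$. By (C.1) and the isoperimetric inequality, respectively,

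$$e(F)\ge aT-2n|F|,\qquad e(F)\ge n|F|\big((\omega/|F|)^{1/n}-1\big)-T .$$

Average these with weights $1-\theta$ and $\theta$. The result is $e(F)\ge(1-\eta)T+|F|$, provided that $|F|\le v_0$ for a suitable $v_0=v_0(n,\eta)>0$.

If $v_0<|F|\le\omega/2$, the second inequality gives $e(F)\ge(\log2)|F|-T$. Since $T\le3D$, this is at least $T+|F|/2$ once $D$ is small enough.

*The case $s=1$.* Here (C.1) gives $e(F)-e(K)\ge aT$. Restore the removed caps to $F$, obtaining a subset $F'$ of the unit ball. Put $u:=|F'|/\omega>1/2$. Counting the spherical caps and the exposed parts of the doors, we have

$$e(F)-e(K)+T=P(F')-n|F'|.$$

By the isoperimetric inequality, the right-hand side is at least

$$n\omega u\,(u^{-1/n}-1)\ge\omega u(1-u)\ge|K\setminus F|/2 .$$

Average the two lower bounds for $e(F)-e(K)$ with weights $1-\theta$ and $\theta$. ∎
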